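# Differentially Private Matrix Completion at the Non-Private Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that user-level joint differential privacy costs only logarithmic factors in matrix completion, provided each user is sent the few predictions she requests instead of an entire row. Suppose that $m$ users each rate $s$ of $n$ items and request $q$ predictions, and let $\omega=1/s+qn/(\epsilon^2ms)$. We give a jointly private algorithm with mean squared error $\tilde O(r\omega)$ on every bounded matrix of rank $r$, without incoherence and under arbitrary user-specific sampling distributions. For nuclear norm at most $K\sqrt{mn}$ and uniform sampling, its error is $\tilde O(K\sqrt\omega)$. These are the non-private minimax rates for $\epsilon^2m/q$ users. For noisy ratings we prove them optimal up to logarithms when $q/\epsilon^2$ is polylogarithmic, and for all $q$ and $\epsilon\le1$ when $mq\le n$.

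The optimal algorithm takes exponential time. A polynomial-time variant for the nuclear norm problem needs the same number of users for vanishing error. With $\sqrt n$ ratings per user this number is about $q\sqrt n$, whereas any private algorithm that returns entire rows needs $\Omega(n^{3/4})$ users on noisy ratings.

## 1 Introduction

A recommendation system observes a few entries of a preference matrix $Y^*\in[-1,1]^{m\times n}$, whose rows are users and whose columns are items, and predicts other entries. This is possible when $Y^*$ is close to low rank, because one user's ratings are then informative about another's. For the same reason, the predictions shown to one user can expose the ratings of another.

Jain, Thakkar and Thakurta [17] gave the first accuracy guarantee for an algorithm that protects all the ratings of a user. With about $\sqrt n$ ratings per user, their private Frank-Wolfe method is consistent once $m\gg n^{5/4}$. They asked for the optimal dependence of the error on the numbers of users and items. Later algorithms need about $n$ users under incoherence assumptions [7]. Without privacy, about $\sqrt n$ users suffice [20]. This leaves a basic question: *can a recommendation system protect every user's entire record while learning from essentially as few users as a non-private one?* We show that it can.

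***Notion of privacy:*** As in [17], we use joint differential privacy (joint DP) [19]. Even if all the other users collude, their outputs must reveal little about the remaining user's record.

***Granularity of output:*** Existing methods [7, 17, 21, 26] are *billboard* algorithms [16]. They publish a private description of the items, from which each user can compute her whole row. Joint DP does not require this, and a user typically looks at a tiny part of the catalogue. We let each user request $q$ items and send her predictions for those items only. The requests are themselves private. Some such restriction is necessary to reach the non-private rate (Remark 3).

### 1.1 Problem definition: Matrix completion on request

User $i$ has an unknown distribution $P_i$ on $[n]$. Her record consists of $s$ ratings $(a_{ik},y_{ik})\in[n]\times[-1,1]$ and $q$ requests $b_{i1},\dots,b_{iq}\in[n]$.

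For the utility analysis, users are independent. The ratings of user $i$ are i.i.d. with $a\sim P_i$ and $\mathbb E[y\mid a]=Y^*_{ia}$, and her requests are further independent draws from $P_i$. Noiseless ratings are a special case. Privacy must hold for arbitrary records.

An algorithm $\mathcal A$ sends predictions $z_{i1},\dots,z_{iq}$ to user $i$. The generalization errors of $\mathcal A$ and of a fixed matrix $Y$ are

$$F(\mathcal A)=\frac1{mq}\sum_{i,k}\mathbb E\big(z_{ik}-Y^*_{i,b_{ik}}\big)^2,\qquad F(Y)=\frac1m\sum_i\mathbb E_{a\sim P_i}\big(Y_{ia}-Y^*_{ia}\big)^2 .$$

For uniform $P_i$ this is the error measure of [17]. Throughout, $s=2h$ is even, $s\le n$, $\epsilon\le1$ and $K\ge1$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\Lambda$, where

$$\Lambda=\ln\frac{22mnq}{\delta}.\qquad\text{We also write}\qquad \omega=\frac1s+\frac{qn}{\epsilon^2ms}.$$

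#### 1.1.1 Our contributions

**Informal Theorem 1.1** (Corollary 4.3 and Theorem 5.1). *Under $(\epsilon,\delta)$-joint DP, one can achieve error $\tilde O(r\omega)$ for rank $r$ and arbitrary $P_i$. One can achieve error $\tilde O(K\sqrt\omega)$ for nuclear norm at most $K\sqrt{mn}$ and uniform $P_i$. For noisy ratings, both bounds (capped at one) are optimal up to logarithms if $q/\epsilon^2=\tilde O(1)$ or $mq\le n$.*

Both upper bounds follow from a result for an arbitrary finite class of matrices (Theorem 4.2), so the phenomenon is not specific to low rank. The difficulty is that a coalition sees almost $mq$ predictions, each of which may depend on the victim. We use two ideas.

***Random cohorts:*** A user's prediction is averaged over many small random sets of users that contain her. Suppose that deleting a user has a bounded *total* squared effect on the rest of her cohort. Averaging multiplies that effect by the sampling rate, however many users receive outputs.

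***Clipped tournaments:*** To bound the effect within a cohort, we let candidate matrices play a zero-sum game in which each user casts a bounded vote. We play one game at each of logarithmically many resolutions. The privacy noise is added to indicators of where a prediction lies, and decoding then removes it.

***Efficient method:*** Replacing the games by a convex program gives a polynomial-time algorithm (Theorem 4.4). Its error decays more slowly in $m$, but it becomes small at the same number of users.

### 1.2 Comparison to prior work

Table 1 considers the regime of [17], with $s\approx\sqrt n$, $K=O(1)$ and constant $\epsilon$.

| Algorithm | Output per user | Users needed |
|---|---|---|
| Nuclear norm penalization, non-private [20] | entire row | $\sqrt n$ |
| Private Frank-Wolfe [17] | entire row | $n^{5/4}$ |
| Private alternating least squares, incoherent matrices [7] | entire row | $n$ |
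| Any joint DP algorithm, noisy ratings (Remark 3) | entire row | at least $n^{3/4}$ |
| This work, polynomial time | $q$ requested entries | $q\sqrt n$ |

*Table 1: Number of users for small error, ignoring logarithms. The last bound is tight for noisy ratings when $q\le n^{1/4}$.*

Aliakbarpour et al. [1] separated joint DP from the billboard model, using estimation and classification problems in which each user needs one coordinate of a shared mean. Their bounds are the closest precedent for ours. In matrix completion, the shared quantities that a user needs are latent and must themselves be learned.

*Interlude: Private prediction.* Releasing predictions in place of a model was studied in [4, 8], and for long query sequences in [22, 27]. The work [22] also protects the queries. These papers protect single examples drawn from a common distribution. Applying subsample-and-aggregate [23] directly to our $mq$ predictions multiplies the required number of users by $\sqrt{mq}$, which gives $qn$ in Table 1.

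Our proofs adapt several known tools:

- stability from strong convexity [5] and from bagging [24];
- propose-test-release [9], in its deletion-based form [14];
- privacy amplification by random allocation [2, 12];
- estimation by bounded pairwise tests [3], and maximal lotteries [13];
- fingerprinting [6], in the form used in [18].

## 2 Background: Notions of privacy

Write $X\approx_{\epsilon,\delta}X'$ if $\Pr[X\in E]\le e^\epsilon\Pr[X'\in E]+\delta$ for every event $E$, and the same holds with $X$ and $X'$ exchanged.

**Definition 2.1** (Standard and joint differential privacy [10, 19]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathcal A(D)\approx_{\epsilon,\delta}\mathcal A(D')$ whenever $D$ and $D'$ differ in one record. It is $(\epsilon,\delta)$-joint DP if $\mathcal A_{-j}(D)\approx_{\epsilon,\delta}\mathcal A_{-j}(D')$ whenever they differ only in record $j$. Here $\mathcal A_{-j}$ denotes the outputs sent to all users other than $j$.

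We use the following facts from [11].

- Adding Laplace noise of scale 2 to two numbers at distance at most 1 makes them $\approx_{1/2,0}$.
- Adding $\mathcal N(0,\sigma^2I)$ to two vectors at distance at most $x$ makes them $\approx_{1/2,\delta}$ if $\sigma\ge2x\sqrt{2\ln(2/\delta)}$.
- The parameters add under composition and are preserved by post-processing.

## 3 Private aggregation via random cohorts

A *cohort rule* $f$ with bound $\Delta$ deterministically maps the records of any set $S\subseteq[m]$ to vectors $f_i(S)\in\mathbb R^d$, $i\in S$, each of norm at most $\Delta$. We assume $d\le10nq$. For given records, call $S$ *stable* if

$$\sum_{i\in S\setminus j}\|f_i(S)-f_i(S\setminus j)\|^2\le\Delta^2\quad\text{for every }j\in S .$$

A *$p$-sample* of a set contains each of its elements independently with probability $p$.

***Algorithmic ideas:*** Algorithm 1 makes any cohort rule private.

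*Averaging.* User $i$ receives the average of $f_i(S\cup i)$ over $p$-samples $S$. If all cohorts are stable, deleting one user changes the others' expected averages by at most $\Delta\sqrt p$ in total $\ell_2$-norm.

*Removing instability.* Adversarial requests can make cohorts unstable. We privately test whether a few users hit all the unstable cohorts, and exclude those users from everyone else's cohorts. A linear program makes this test efficient.

*Hiding in a group.* These steps give a constant privacy parameter. Splitting the users into secret random groups reduces it to $\epsilon$.

**Algorithm 1: Private cohort averaging**

*Input:* a cohort rule $f$ with bound $\Delta$, and an expected cohort size $t$. Set

$$\delta_0=2e^{-\Lambda},\qquad g=\lceil34\Lambda/\epsilon^2\rceil,\qquad p=gt/m,\qquad N=\Big\lceil\frac{16md}{p}\Big(m+\ln\frac{3md}{\delta_0}\Big)\Big\rceil,$$

$$u=2(4\Lambda+1)(1+\ln N)+1,\qquad \sigma=17u\Delta\sqrt{p\Lambda}.$$

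Assign each user independently to one of $g$ groups, uniformly at random. For each group $V$, do the following with fresh randomness.

1. Draw independent $p$-samples $S_1,\dots,S_N$ of $[m]$. Call $S_k$ *bad* if $S_k\cap V$ is unstable.
2. Compute $\nu=\min\big\{\sum_{j\in[m]}\theta_j:\ \theta\ge0,\ \sum_{j\in S_k}\theta_j\ge1\text{ for all bad }S_k\big\}$.
3. If $\nu+\mathrm{Lap}(2)>2\Lambda$, send $0$ to every user in $V$ and move to the next group.
4. Greedily choose a set $T\subseteq[m]$ that meets every bad $S_k$. Let $W=V\setminus T$.
5. Send each $i\in V$ the vector $\frac1N\sum_kf_i\big((S_k\cap W)\cup i\big)+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\sigma^2I_d)$.

### 3.1 Privacy and utility analysis

Call $t$ *admissible* if $1\le t\le c\,\epsilon^2m/\Lambda^3$, for a sufficiently small $c$. For admissible $t$ we have $\ln N=O(\Lambda)$ and $u=O(\Lambda^2)$. Hence

$$pu\le\tfrac12,\qquad \sigma^2=O\Big(\frac{\Lambda^6\Delta^2t}{\epsilon^2m}\Big).\tag{1}$$

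Given an oracle for $f$, the algorithm runs in polynomial time.

**Theorem 3.1** (Privacy). *For every cohort rule and every admissible $t$, Algorithm 1 is $(\epsilon,\delta)$-joint DP.*

**Theorem 3.2** (Utility). *Suppose the records are random, and each fixed set is unstable with probability at most $\delta_0/N$. Then there are random vectors $x_i$, independent of the noise $\xi_i$, with two properties.*

1. *For each $i$, with probability at least $1-2\delta_0$, user $i$ receives $x_i+\xi_i$.*
2. *Let $S$ be an independent $(t/m)$-sample of $[m]$. For any nonnegative convex functions $\chi_i$, which may depend on the records,*

$$\frac1m\sum_i\mathbb E\,\chi_i(x_i)\le\frac1t\,\mathbb E\sum_{i\in S}\chi_i(f_i(S)).$$

Both theorems are proved in Appendix A.

## 4 Private matrix completion via clipped tournaments

***Algorithmic ideas:*** We now construct a cohort rule that is both stable and accurate.

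*Hiding the requests in a pool.* Call the first $h$ ratings of user $i$ *labeled*. Her *pool* $\Pi_i$ is the multiset formed by the items of her other $h$ ratings and her $q$ requests. Write $\operatorname{avg}_{\Pi_i}$ for the average over $a\in\Pi_i$. We fit a model using only the labeled ratings and the pools, and then evaluate it at the requests. The fit cannot tell which pool items were requested. This gives the next lemma, proved in Appendix B.

**Lemma 4.1.** *Fix $S$. Let the numbers $e_{ia}\in[0,4]$, for $i\in S$ and $a\in[n]$, be determined by the labeled ratings and the pools. Let $Z=\sum_{i\in S}\sum_{k\le q}e_{i,b_{ik}}$. Then*

$$\mathbb EZ=q\,\mathbb E\sum_{i\in S}\operatorname{avg}_{\Pi_i}e_{ia}.$$

*If $\sum_{i\in S}\operatorname{avg}_{\Pi_i}e_{ia}\le A$ always holds, then $\Pr[Z>2Aq+4x]\le e^{-x}$ for all $x>0$.*

*Encoding at several resolutions.* Let $L=\lceil\log_4s\rceil$ and $w_l=2^{-l}$ for $0\le l\le L$. Level $l$ has a basis vector $\mathbf e_k$ for each grid point $kw_l\in[-1,1]$, where $k$ is an integer. Between consecutive grid points, define

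$$\psi_l\big((k+v)w_l\big)=\cos(\pi v/2)\,\mathbf e_k+\sin(\pi v/2)\,\mathbf e_{k+1},\qquad v\in[0,1].$$

These are nonnegative unit vectors, and $\psi_l$ is $\pi/(2w_l)$-Lipschitz. Therefore

$$\|\psi_l(z)-\psi_l(z')\|^2\le3\min\{1,(z-z')^2/w_l^2\}.\tag{2}$$

The levels have at most $10\sqrt s$ coordinates in total.

*Bounding each user's vote.* Fix a finite class $\mathcal C\subseteq[-1,1]^{m\times n}$. Let $\widehat F_i(Y)=\frac1h\sum_{k\le h}(Y_{i,a_{ik}}-y_{ik})^2$. At level $l$, user $i$ compares two candidates by

$$\phi_i(Y,Y')=\operatorname{clip}_{[-1,1]}\Big(\frac{\widehat F_i(Y)-\widehat F_i(Y')}{w_l^2}\Big).$$

For distributions $\mu,\mu'$ on $\mathcal C$, and with $\lambda=1/48$, put

$$R_i(\mu)=\operatorname{avg}_{\Pi_i}\big\|\mathbb E_{Y\sim\mu}\psi_l(Y_{ia})\big\|^2,$$

$$\Gamma_S(\mu,\mu')=\sum_{i\in S}\Big(\mathbb E_{Y\sim\mu,\,Y'\sim\mu'}\,\phi_i(Y,Y')+\lambda R_i(\mu)-\lambda R_i(\mu')\Big).$$

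The function $\Gamma_S$ is convex in $\mu$ and concave in $\mu'$, and it changes sign when they are exchanged. By the minimax theorem, some distribution $\mu^S_l$ satisfies

$$\Gamma_S(\mu_l^S,\mu')\le0\quad\text{for all }\mu'.\tag{3}$$

We take the solution of least Euclidean norm.

**Algorithm 2: Private completion by clipped tournaments**

*Input:* a finite class $\mathcal C$. Set $t=c\,\epsilon^2m/(q\Lambda^9)$, for a sufficiently small $c$.

1. Define $f_i(S)$ by concatenating the vectors $\mathbb E_{Y\sim\mu_l^S}\psi_l(Y_{i,b_{ik}})$ over all requests $k$ and levels $l$.
2. Run Algorithm 1 with $\Delta^2=(L+1)\big(98q+4\ln\frac{(L+1)mN}{\delta_0}\big)$.
3. For each of her requests, a user finds the grid point $\zeta_l$ with the largest received coordinate at each level $l$. Her prediction is a minimizer over $z\in[-1,1]$ of
$$\operatorname{cost}(z)=\sum_lw_l^2\,\mathbf 1\{|z-\zeta_l|>w_l\}.$$

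### 4.1 Privacy and utility analysis

Let $\mathcal C_S$ be the set of distinct restrictions of matrices in $\mathcal C$ to the rows in $S$.

**Theorem 4.2** (Arbitrary classes). *If $t\ge1$, Algorithm 2 is $(\epsilon,\delta)$-joint DP. For all $Y^*$ and $P_1,\dots,P_m$, its error satisfies*

$$F(\mathcal A)\le C\log s\cdot\Big(\min_{Y\in\mathcal C}F(Y)+\frac1s+\frac{\mathbb E\ln|\mathcal C_S|}{ts}\Big),$$

*where $S$ is a $(t/m)$-sample of $[m]$.*

The proof is in Appendix B. The last term is the usual non-private rate for $t$ users with $s$ ratings each. Thus all $s$ ratings count toward the sample size, although they are protected as a single record.

#### 4.1.1 Generalization error guarantee

**Corollary 4.3.** *There are $(\epsilon,\delta)$-joint DP algorithms with the following guarantees for $Y^*\in[-1,1]^{m\times n}$.*

1. *If $\operatorname{rank}Y^*\le r$, then $F(\mathcal A)=\tilde O(r\omega)$ for arbitrary $P_1,\dots,P_m$.*
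2. *If $\|Y^*\|_{\sf nuc}\le K\sqrt{mn}$ and the $P_i$ are uniform, then $F(\mathcal A)=\tilde O(K\sqrt\omega)$.*

*Remark 1.* Take $s\approx\sqrt n$ and constant $K,q,\epsilon$. The error is $\tilde O(n^{-1/4}+n^{1/4}/\sqrt m)$, which vanishes once $m$ exceeds $\sqrt n$ by a polylogarithmic factor. For general $q$, a user who picks the requested item with the highest prediction also gets a good recommendation. Averaged over users, her expected shortfall from the best of her $q$ items is at most $2\sqrt{qF(\mathcal A)}$.

### 4.2 Efficient completion via nuclear norm penalization

The class behind Corollary 4.3 is exponentially large. For a polynomial-time rule we adapt the estimator of [20]. Let

$$G_i(Y)=\operatorname{avg}_{\Pi_i}Y_{ia}^2-\frac2h\sum_{k\le h}y_{ik}Y_{i,a_{ik}},\qquad J_S(Y)=\tau\|Y\|_{\sf nuc}+\sum_{i\in S}G_i(Y).$$

Let $Y^S$ minimize $J_S$ over $[-1,1]^{m\times n}$ to additive accuracy $1/m$. We compute it with a deterministic solver that sees only $J_S$, such as the projected subgradient method. We run Algorithm 1 with $f_i(S)=(Y^S_{i,b_{ik}})_{k\le q}$ and clip the outputs to $[-1,1]$.

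**Theorem 4.4.** *For suitable $\tau$, $t$ and $\Delta$, this algorithm is $(\epsilon,\delta)$-joint DP and runs in polynomial time. If $\|Y^*\|_{\sf nuc}\le K\sqrt{mn}$ and the $P_i$ are uniform, then*

$$F(\mathcal A)=\tilde O\bigg(\frac K{\sqrt s}+\Big(\frac{K^2qn}{\epsilon^2ms}\Big)^{1/3}\bigg).$$

The proof is in Appendix C. Corollary 4.3 gives the same expression with exponent $1/2$.

## 5 Lower bound

Define

$$\omega_-=\frac1s+\frac n{ms}\max\Big\{1,\ \frac q{\epsilon^2(1+mq/n)}\Big\}.$$

**Theorem 5.1.** *Let the $P_i$ be uniform, let ratings lie in $\{-1,1\}$, and let $\delta\le1/m$. For every $(\epsilon,\delta)$-joint DP algorithm $\mathcal A$:*

1. *some $Y^*$ of rank at most $r$ has $F(\mathcal A)\ge c\min\{1,r\omega_-\}$;*
2. *some $Y^*$ with $\|Y^*\|_{\sf nuc}\le K\sqrt{mn}$ has $F(\mathcal A)\ge c\min\{1,K\sqrt{\omega_-}\}$.*

The proof is in Appendix D.

*Remark 2.* We have $\omega_-\ge\omega/2$ if $mq\le n$ or $m\ge qn/\epsilon^2$. In all cases $\omega_-\ge\omega\epsilon^2/q$. So Corollary 4.3 is tight up to logarithms in those two ranges, and for every $m$ when $q/\epsilon^2=\tilde O(1)$.

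*Remark 3.* An algorithm that computes entire rows from the ratings can serve any number of requests with the same error. Taking $r=1$ and $q\to\infty$ shows that its worst-case error is at least $c\min\{1,n^2/(\epsilon^2m^2s)\}$. It therefore needs $\Omega(n/(\epsilon\sqrt s))$ users, compared with our $\tilde O(qn/(\epsilon^2s))$.

## 6 Future directions

We do not know whether the rates of Corollary 4.3 can be attained in polynomial time. The optimal dependence on $q$ and $\epsilon$ is not settled here for $n/q<m<qn/\epsilon^2$, or for noiseless ratings. Our accuracy guarantee assumes that requests are distributed like rated items. Adversarial requests cannot break privacy, but they can make the test in Algorithm 1 fail. Finally, the logarithmic factors would have to be reduced substantially for practical use.

## Appendix A: Proofs for cohort averaging

### A.1 Proof of privacy

**Lemma A.1.** *Fix the records, a set $V$ and a user $j\in V$. The outputs sent to $V\setminus j$ by Steps 1–5 of Algorithm 1, when run on $V$ and when run on $V\setminus j$, are $\approx_{1,2\delta_0}$.*

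*Proof.* For $W\subseteq V$, let $S$ be a $p$-sample of $W$. For $i\in V$, define

$$\bar f_i(W)=\mathbb Ef_i(S\cup i),\qquad \hat f_i(W)=\frac1N\sum_kf_i\big((S_k\cap W)\cup i\big),\qquad\beta(W)=\Pr[S\text{ is unstable}].$$

*The samples are representative.* With probability at least $1-\delta_0$, the sets $S_1,\dots,S_N$ have both of the following properties.

(a) For every $W\subseteq V$, we have $\sum_{i\in V}\|\hat f_i(W)-\bar f_i(W)\|^2\le p\Delta^2$.

(b) If $|T|\le u$ and $T$ meets every $S_k$ that is bad for $V$, then $\beta(V\setminus T)\le p/(8m)$.

For (a), Hoeffding's inequality shows that a given coordinate deviates by more than $\Delta\sqrt{p/(md)}$ with probability at most $2e^{-Np/(2md)}$. For (b), fix $T$ with $|T|\le u$ and $\beta(V\setminus T)>p/(8m)$. Each $S_k$ is bad and disjoint from $T$ with probability $(1-p)^{|T|}\beta(V\setminus T)\ge p/(16m)$. A union bound gives total failure probability at most $3md\,2^me^{-Np/(16md)}\le\delta_0$.

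Fix samples satisfying (a) and (b), and use them in both runs. Primes will refer to the run on $V\setminus j$.

*The test.* A sample that avoids $j$ is bad in both runs or in neither. Setting $\theta_j=1$ covers all the other samples, so $|\nu-\nu'|\le1$. The two test results are therefore $\approx_{1/2,0}$.

If $\max\{\nu,\nu'\}>4\Lambda+1$, each run passes the test with probability at most $\delta_0$, and the outputs are $\approx_{0,\delta_0}$. Assume from now on that $\nu,\nu'\le4\Lambda+1$.

A feasible solution of value $\nu$ shows that, in any nonempty family of bad samples, some user belongs to at least a $1/\nu$ fraction of them. So the greedy rule gives $|T|\le\nu\ln N+1$, and likewise for $T'$. Hence $U=T\cup T'\cup\{j\}$ has size at most $u$. Both $T$ and $T'\cup\{j\}$ meet every sample that is bad for $V$. By (b), $\beta(W)$ and $\beta(W')$ are at most $p/(8m)$.

*Deleting one user.* Let $V\setminus U\subseteq X\subseteq W$. Then $\beta(X)\le(1-p)^{-u}\beta(W)\le p/(4m)$. For distinct $i,v\in X$ and a $p$-sample $S$ of $X$,

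$$\bar f_i(X)-\bar f_i(X\setminus v)=p\,\mathbb E\big[f_i(S)-f_i(S\setminus v)\mid i,v\in S\big].$$

Since $\Pr[i,v\in S]=p^2$, Jensen's inequality gives

$$\sum_{i\in X\setminus v}\|\bar f_i(X)-\bar f_i(X\setminus v)\|^2\le\mathbb E\Big[\mathbf 1\{v\in S\}\sum_{i\in S\setminus v}\|f_i(S)-f_i(S\setminus v)\|^2\Big]\le p\Delta^2+4m\Delta^2\beta(X)\le2p\Delta^2 .$$

*Comparing the runs.* Pass from $W$ to $V\setminus U$ by at most $u$ deletions. On the users in $V\setminus U$, the total squared change in $\bar f$ is at most $2u^2p\Delta^2$.

Each remaining user's vector changes by at most $2\Delta pu$, because a $p$-sample meets $U$ with probability at most $pu$. These users contribute at most $4u^3p^2\Delta^2\le2u^2p\Delta^2$. Thus $\|\bar f(W)-\bar f(V\setminus U)\|\le2u\Delta\sqrt p$, and the same bound holds for $W'$.

By (a), the two vectors to which Step 5 adds noise, restricted to $V\setminus j$, differ by at most $(4u+2)\Delta\sqrt p\le6u\Delta\sqrt p$. Since $\sigma\ge12u\Delta\sqrt{2p\Lambda}$ and $\Lambda=\ln(2/\delta_0)$, the noisy vectors are $\approx_{1/2,\delta_0}$. Composing with the test, and adding the probability that (a) or (b) fails, proves the lemma. ∎

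*Proof of Theorem 3.1.* Fix $j$ and condition on the groups of all other users. For group $l$, let $\mathsf P_l$ be the law of the outputs to its other members when $j$ is absent. Let $\mathsf Q_l$ be that law when $j$ is present.

The product $\mathsf P=\bigotimes_l\mathsf P_l$ does not depend on record $j$. The true law $\mathsf Q$ of the others' outputs is obtained from $\mathsf P$ by replacing a uniformly random factor $\mathsf P_l$ with $\mathsf Q_l$.

By Lemma A.1, the measure $\min\{\mathsf Q_l,e\mathsf P_l\}$ has mass at least $1-2\delta_0$. Increase it to a probability measure $\tilde{\mathsf Q}_l\le e\mathsf P_l$, which is within total variation distance $2\delta_0$ of $\mathsf Q_l$. The corresponding mixture $\tilde{\mathsf Q}$ is within $2\delta_0$ of $\mathsf Q$. Its density with respect to $\mathsf P$ is

$$\rho=\frac1g\sum_l\frac{d\tilde{\mathsf Q}_l}{d\mathsf P_l}.$$

Under $\mathsf P$, the summands are independent, lie in $[0,e]$ and have mean one. Hoeffding's inequality gives $\mathsf P(|\rho-1|>\epsilon/3)\le2\exp(-2g\epsilon^2/(9e^2))\le\delta_0$. So for every event $E$,

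$$(1-\epsilon/3)\,\mathsf P(E)-3\delta_0\le\mathsf Q(E)\le(1+\epsilon/3)\,\mathsf P(E)+5\delta_0 .$$

The same bounds hold for the law $\mathsf Q'$ under any other value of record $j$. Since $\frac{1+\epsilon/3}{1-\epsilon/3}\le\min\{2,e^\epsilon\}$, we get $\mathsf Q(E)\le e^\epsilon\mathsf Q'(E)+11\delta_0$. Finally, $11\delta_0\le\delta$. ∎

### A.2 Proof of utility

*Proof of Theorem 3.2.* Let $V$ be the group of user $i$, and put $x_i=\frac1N\sum_kf_i((S_k\cap V)\cup i)$. The groups and samples are independent of the records. So with probability at least $1-\delta_0$, no sample for $V$ is bad. In that case $\nu=0$ and $T=\emptyset$, and the test fails with probability at most $\delta_0$. This proves part 1.

Each other user belongs to $S_k\cap V$ independently with probability $p/g=t/m$. By convexity,

$$\mathbb E\chi_i(x_i)\le\mathbb E\chi_i(f_i(S\cup i))=\frac mt\,\mathbb E\big[\mathbf 1\{i\in S\}\chi_i(f_i(S))\big].$$

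Summing over $i$ proves part 2. ∎

## Appendix B: Proofs for clipped tournaments

*Proof of Lemma 4.1.* Condition on the labeled ratings and the pools. Each user's requests are then a uniform sample without replacement from her pool, independently across users. This gives the expectation.

By [15, Theorem 4], the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement. Using $e^v\le1+2v$ on $[0,1]$, we obtain $\mathbb Ee^{Z/4}\le e^{Aq/2}$. Markov's inequality gives the tail bound. ∎

In the next two lemmas we fix a level and omit its index.

**Lemma B.1** (Stability). *For all records and all $j\in S$,*

$$\sum_{i\in S\setminus j}\operatorname{avg}_{\Pi_i}\big\|\mathbb E_{\mu^S}\psi(Y_{ia})-\mathbb E_{\mu^{S\setminus j}}\psi(Y_{ia})\big\|^2\le49 .$$

*Proof.* Let $S'=S\setminus j$, and call the left side $H$. The function $\mu\mapsto\Gamma_{S'}(\mu^{S'},\mu)$ is an affine function minus the quadratic form $\lambda\sum_{i\in S'}R_i(\mu)$. By (3), its maximum over the simplex is $0$, attained at $\mu^{S'}$. Expanding around this maximizer gives $\Gamma_{S'}(\mu^{S'},\mu^S)\le-\lambda H$.

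User $j$'s term in $\Gamma_S$ has absolute value at most $1+\lambda$. Therefore

$$\lambda H\le\Gamma_{S'}(\mu^S,\mu^{S'})\le\Gamma_S(\mu^S,\mu^{S'})+1+\lambda\le1+\lambda .$$

Since $\lambda=1/48$, we get $H\le49$. ∎

**Lemma B.2** (Accuracy). *Fix $S$ and $Y^\circ\in\mathcal C$. Put*

$$D_i(Y)=\operatorname{avg}_{\Pi_i}\|\psi(Y_{ia})-\psi(Y^\circ_{ia})\|^2,\qquad \alpha_i=\mathbb E_{a\sim P_i}(Y^\circ_{ia}-Y^*_{ia})^2 .$$

*Then, with the outer expectation taken over the records,*

$$\lambda w^2\,\mathbb E\,\mathbb E_{Y\sim\mu^S}\sum_{i\in S}D_i(Y)\le\frac{64(\ln|\mathcal C_S|+|S|)}h+2\sum_{i\in S}\alpha_i .$$

*Proof.* Because $\psi$ takes values in the unit sphere, $1-R_i(\mu)$ is the pool average of the variance of $\psi(Y_{ia})$ under $\mu$. It is therefore at most $\mathbb E_\mu D_i(Y)$. Taking $\mu'$ in (3) to be the point mass at $Y^\circ$ gives

$$\mathbb E_{\mu^S}\sum_{i\in S}\phi_i(Y,Y^\circ)\le\lambda\,\mathbb E_{\mu^S}\sum_{i\in S}D_i(Y).$$

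Put $Z_i(Y)=w^2\big(2\lambda D_i(Y)-\phi_i(Y,Y^\circ)\big)$. Then

$$\lambda w^2\,\mathbb E_{\mu^S}\sum_{i\in S}D_i(Y)\le\max_{Y\in\mathcal C_S}\sum_{i\in S}Z_i(Y).\tag{4}$$

Fix $Y$ and $i$, and write

$$v_a=Y_{ia}-Y^\circ_{ia},\qquad V=\mathbb E_{a\sim P_i}v_a^2,\qquad\hat V=\operatorname{avg}_{\Pi_i}v_a^2,\qquad X=\widehat F_i(Y)-\widehat F_i(Y^\circ).$$

By (2), $2\lambda w^2D_i(Y)\le\min\{w^2,\hat V\}/8$. If $X\ge w^2$, then $\phi_i=1$ and $Z_i(Y)\le0$. Otherwise $w^2\phi_i\ge X$. In both cases,

$$Z_i(Y)\le\max\{0,\ \hat V/8-X\}.$$

The variable $X$ is the average of $h$ independent copies of $x=v_a(Y_{ia}+Y^\circ_{ia}-2y)$. We have $|x|\le4$ and $\mathbb Ex^2\le16V$. Also,

$$\mathbb Ex=V+2\,\mathbb E\big[v_a(Y^\circ_{ia}-Y^*_{ia})\big]\ge V/2-2\alpha_i .$$

Let $\eta=1/64$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives

$$\mathbb Ee^{-\eta hX}\le\exp(-\eta hV/4+2\eta h\alpha_i).$$

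The inequality $e^z\le1+2z$ on $[0,1]$, applied to each pool item, gives $\mathbb Ee^{\eta h\hat V/8}\le\exp(\eta hV/4)$. Since $X$ and $\hat V$ are independent,

$$\mathbb Ee^{\eta hZ_i(Y)}\le1+e^{2\eta h\alpha_i}\le2e^{2\eta h\alpha_i}.$$

Users are independent, so the expectation of the right side of (4) is at most

$$\frac1{\eta h}\ln\Big(|\mathcal C_S|\prod_{i\in S}2e^{2\eta h\alpha_i}\Big).$$

This implies the stated bound. ∎

*Proof of Theorem 4.2.* The rule has dimension at most $10q\sqrt s$, and $\|f_i(S)\|^2\le q(L+1)\le\Delta^2$. The value of $t$ is admissible, and each user decodes only her own output. Privacy thus follows from Theorem 3.1.

Apply Lemma 4.1 with $A=49$, as Lemma B.1 allows, and take a union bound over $j$ and the levels. This shows that each fixed set is unstable with probability at most $\delta_0/N$. So Theorem 3.2 applies.

Since $\Delta^2=O(q\Lambda^2)$, equation (1) gives $\sigma^2\le1/(144\Lambda)$ when the constant in $t$ is small enough. For a given request, all its noise coordinates are then at most $1/6$ in absolute value, except with probability $20\sqrt s\,e^{-2\Lambda}\le1/s$.

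Let $Y^\circ$ minimize $F$ over $\mathcal C$. Fix a request $(i,k)$. Put $z^\circ=Y^\circ_{i,b_{ik}}$, and let $x_{ikl}$ be the block of $x_i$ for this request at level $l$.

The vector $\psi_l(z^\circ)$ has a coordinate of at least $1/\sqrt2$, and it vanishes at grid points farther than $w_l$ from $z^\circ$. If the received block is within $1/3$ of it in every coordinate, then $|\zeta_l-z^\circ|\le w_l$. By Markov's inequality,

$$\Pr\big[|\zeta_l-z^\circ|>w_l\big]\le36\,\mathbb E\|x_{ikl}-\psi_l(z^\circ)\|^2+\frac1s+2\delta_0 .$$

Now apply part 2 of Theorem 3.2, the expectation identity of Lemma 4.1, Jensen's inequality over $\mu_l^S$, and Lemma B.2, in that order. For every level, they give

$$\frac{w_l^2}{mq}\sum_{i,k}\mathbb E\big\|x_{ikl}-\psi_l(Y^\circ_{i,b_{ik}})\big\|^2\le C\,\mathcal E,\qquad\text{where }\ \mathcal E=F(Y^\circ)+\frac1s+\frac{\mathbb E\ln|\mathcal C_S|}{ts}.$$

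As $\delta_0\le1/s$, the expectation of $\operatorname{cost}(z^\circ)$, averaged over requests, is $O((L+1)\mathcal E)$.

It remains to relate the cost to the error. We claim that the prediction $z$ satisfies

$$(z-z^\circ)^2\le16\operatorname{cost}(z^\circ)+4w_L^2.$$

This is clear if $\operatorname{cost}(z^\circ)\ge1$. Otherwise, take the largest $l$ with $w_l^2>\operatorname{cost}(z^\circ)$. Since $\operatorname{cost}(z)\le\operatorname{cost}(z^\circ)$, both $z$ and $z^\circ$ lie within $w_l$ of $\zeta_l$. Hence $(z-z^\circ)^2\le4w_l^2$. By the choice of $l$, either $l=L$ or $w_l^2\le4\operatorname{cost}(z^\circ)$, which proves the claim.

The theorem follows from $w_L^2\le1/s$ and $(z-Y^*_{i,b_{ik}})^2\le2(z-z^\circ)^2+2(z^\circ-Y^*_{i,b_{ik}})^2$. ∎

*Proof of Corollary 4.3.* If $t<1$, then $\omega\ge c/\Lambda^9$ and predicting zero meets both bounds. So assume $t\ge1$. We may also assume $r\le\min\{m,n\}$.

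Let $\mathcal C$ consist of the matrices $UV^\top$, clipped entrywise to $[-1,1]$, where $U\in[-1,1]^{m\times r}$ and $V\in[-\sqrt m,\sqrt m]^{n\times r}$ have entries that are multiples of $1/(rmn)$. A restriction to $S$ is determined by $V$ and $|S|$ rows of $U$. Hence $\ln|\mathcal C_S|=O(r(|S|+n)\Lambda)$.

Let $Y_r$ be the rank-$r$ truncation of the singular value decomposition of $Y^*$. It equals $UV^\top$, where $U$ has orthonormal columns and $V=Y^{*\top}U$. These factors lie in the ranges above. Rounding them toward zero changes each entry of the product by at most $2/n$, and clipping only moves an entry closer to $Y^*$. Theorem 4.2 therefore gives

$$F(\mathcal A)=\tilde O\big(F(Y_r)+r\omega\big).$$

In part 1, $Y_r=Y^*$. In part 2, we may assume $K\sqrt\omega\le1$. Each discarded singular value is at most $\|Y^*\|_{\sf nuc}/r$, so $F(Y_r)\le K^2/r$. Take $r=\min\{\lceil K/\sqrt\omega\rceil,m,n\}$, noting that $Y_r=Y^*$ when $r=\min\{m,n\}$. ∎

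## Appendix C: Proof of Theorem 4.4

*Stability.* On $[-1,1]^{m\times n}$, each $G_j$ takes values in $[-2,3]$. So $Y^S$ minimizes $J_{S\setminus j}$ to within $6$, while $Y^{S\setminus j}$ minimizes it to within $1$. Let

$$H=\sum_{i\in S\setminus j}\operatorname{avg}_{\Pi_i}\big(Y^S_{ia}-Y^{S\setminus j}_{ia}\big)^2.$$

At the midpoint of these two matrices, $J_{S\setminus j}$ is at least $H/4$ below the average of its two values. Hence $H\le14$.

Take $\Delta^2=28q+4\ln(mN/\delta_0)$. By Lemma 4.1, Theorems 3.1 and 3.2 both apply for admissible $t$. By (1), $\sigma^2=O(\Lambda^7qt/(\epsilon^2m))$.

*Accuracy in a cohort.* Let $Y^*_S$ be $Y^*$ with the rows outside $S$ set to zero. Let $E$ be the matrix that is zero outside these rows and whose row $i\in S$ is

$$E_i=\frac2h\sum_{k\le h}y_{ik}\mathbf e_{a_{ik}}-2\operatorname{avg}_{\Pi_i}Y^*_{ia}\mathbf e_a ,$$

where $\mathbf e_a$ now denotes a standard basis vector of $\mathbb R^n$. Expanding the square shows that

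$$\operatorname{avg}_{\Pi_i}(Y_{ia}-Y^*_{ia})^2=G_i(Y)-G_i(Y^*)+\langle E_i,Y_i-Y^*_i\rangle.$$

Suppose $\|E\|_2\le\tau$. Then $J_S(Y^S)\le J_S(Y^*_S)+1/m$, together with the duality of the spectral and nuclear norms, gives

$$\sum_{i\in S}\operatorname{avg}_{\Pi_i}(Y^S_{ia}-Y^*_{ia})^2\le2\tau\|Y^*_S\|_{\sf nuc}+\frac1m.\tag{5}$$

We use the matrix Bernstein inequality [25, Theorem 1.6]. It states that independent centered $m\times n$ matrices $Z_k$ with $\|Z_k\|_2\le R$ satisfy

$$\Pr\Big[\Big\|\sum_kZ_k\Big\|_2\ge x\Big]\le(m+n)\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big),$$

where $v=\max\{\|\sum_k\mathbb EZ_kZ_k^\top\|_2,\ \|\sum_k\mathbb EZ_k^\top Z_k\|_2\}$.

Given $S$, the matrix $E$ has mean zero. Centering each of its terms writes it as such a sum, with $R=4/h$ and $v\le(8/h)\max\{1,|S|/n\}$. For a $(t/m)$-sample, $|S|\le2t+O(\Lambda)$ except with probability $e^{-3\Lambda}$. So the choice $\tau=C\Lambda\sqrt{(1+t/n)/s}$ ensures $\|E\|_2\le\tau$ except with probability $2e^{-3\Lambda}$. The left side of (5) never exceeds $4m$, so this exception adds at most $1/m$ to its expectation.

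The map $A\mapsto\operatorname{tr}\sqrt A$ is concave, and $\mathbb E[Y_S^{*\top}Y^*_S]=(t/m)Y^{*\top}Y^*$. Therefore $\mathbb E\|Y^*_S\|_{\sf nuc}\le K\sqrt{tn}$.

*Conclusion.* By Theorem 3.2 and Lemma 4.1,

$$F(\mathcal A)\le\frac{2\tau K\sqrt{tn}+2/m}t+\sigma^2+8\delta_0=O\Big(K\Lambda\sqrt{\frac1s+\frac n{ts}}+\frac{\Lambda^7qt}{\epsilon^2m}\Big).$$

Let $x=K^2qn/(\epsilon^2ms)$ and $t=x^{1/3}\epsilon^2m/(q\Lambda^4)$. Equivalently, $t=x^{-2/3}K^2n/(s\Lambda^4)$. If $\Lambda^3x^{1/3}$ is below a small constant, this $t$ is admissible and the error is $O(K\Lambda/\sqrt s+\Lambda^3x^{1/3})$. Otherwise we let the algorithm predict zero, which meets the same bound. ∎

## Appendix D: Proof of Theorem 5.1

It suffices to prove the following claim for a small absolute constant $c_0$.

**Claim.** *If $r\ge1$ is an integer and $\gamma^2\le c_0\min\{1,r\omega_-\}$, then some $Y^*\in[-\gamma,\gamma]^{m\times n}$ of rank at most $r$ has $F(\mathcal A)\ge\gamma^2/6$.*

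Part 1 of the theorem is immediate from the claim. For part 2, take $\gamma^2=c_1\min\{1,K\sqrt{\omega_-}\}$ and $r=\lfloor K^2/\gamma^2\rfloor$. The hypothesis of the claim holds for small $c_1$, and $\|Y^*\|_{\sf nuc}\le\gamma\sqrt{rmn}\le K\sqrt{mn}$.

Up to a factor of two, $\omega_-$ is the largest of three terms. We treat each term separately.

*The terms $1/s$ and $n/(ms)$.* These do not use privacy. Partition the entries into cells, and give each cell an independent value $\pm\gamma$. Suppose each cell is rated at most $M$ times in expectation, where $\gamma\le1/2$ and $\gamma^2M\le1/8$.

Flipping the sign of one cell changes the law of the data by at most $4\gamma^2M$ in Kullback-Leibler divergence. By Pinsker's inequality, it changes the law by at most $1/2$ in total variation. So any prediction for that cell is off by at least $\gamma$ with probability at least $1/4$. The average error is at least $\gamma^2/4$.

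For the term $1/s$, split the items into at most $r$ blocks of size at most $\lceil n/r\rceil$. Let a cell be one user and one block, so that $M\le s/r+1$. For the term $n/(ms)$, split the users in the same way. Let a cell be one block and one item, so that $M\le ms/(rn)+1$. Both matrices have rank at most $r$.

*The privacy term.* If $r\ge m$, then $rn/(ms)\ge1$ and the previous case applies. Otherwise, split the users into at most $r$ blocks of size at most $2m/r$. Give each block a common row, drawn independently and uniformly from $[-\gamma,\gamma]^n$. We may assume that $\gamma\le1/72$, and that all predictions lie in $[-\gamma,\gamma]$.

Suppose the average error under this prior is at most $\gamma^2/6$. Then this also holds within some block. Let that block have $m'$ users and row $\theta$. All sums over users below are restricted to this block.

Let $N_a$ be the number of the block's requests for item $a$, and let $Z_a$ be the sum of the corresponding predictions. Define

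$$T_j=\sum_{k\le s}\frac{\gamma^2-\theta_{a_{jk}}^2}{1-\theta_{a_{jk}}^2}\,Z_{a_{jk}}\,\big(y_{jk}-\theta_{a_{jk}}\big).$$

Condition on all rated and requested items, and on all parameters except $\theta_a$. Let $\varphi(\theta_a)$ be the conditional mean of $Z_a$. A $\pm1$ rating with mean $\theta_a$ has score function $(y-\theta_a)/(1-\theta_a^2)$. So the terms of $\sum_jT_j$ that involve item $a$ have mean

$$\mathbb E\big[(\gamma^2-\theta_a^2)\varphi'(\theta_a)\big]=2\,\mathbb E\big[\theta_a\varphi(\theta_a)\big],$$

by integration by parts. Now sum over $a$, and use $2z\theta_a\ge\theta_a^2-(z-\theta_a)^2$ and $\mathbb E\theta_a^2=\gamma^2/3$. This gives

$$\sum_j\mathbb ET_j=2\,\mathbb E\sum_{i,k}z_{ik}\theta_{b_{ik}}\ge\frac{m'q\gamma^2}6.\tag{6}$$

We next bound each $\mathbb ET_j$ from above. The fraction in $T_j$ lies in $[0,\gamma^2]$. So user $j$'s own predictions contribute at most $2\gamma^3sq/n\le2\gamma^3q$ to $\mathbb ET_j$.

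Let $T$ be the contribution of the other users' predictions. Let $\tilde T$ be the same expression, still using $j$'s true ratings, but with predictions from a run in which record $j$ is replaced by a fixed record.

Given $\theta$ and the records, joint DP gives $T\approx_{\epsilon,\delta}\tilde T$. Both variables are bounded in absolute value by $B=2\gamma^3\sum_kN_{a_{jk}}$. Integrating the tails of their positive and negative parts gives

$$\mathbb ET\le\mathbb E\tilde T+2\epsilon\,\mathbb E|\tilde T|+2\delta\,\mathbb EB .$$

Here $2\delta\,\mathbb EB\le4\delta\gamma^3sm'q/n\le4\gamma^3q$. Given $\theta$, the predictions in $\tilde T$ are independent of $j$'s ratings. Hence $\mathbb E\tilde T=0$, and

$$\mathbb E\tilde T^2\le\gamma^6\,\frac sn\,\mathbb E\sum_aN_a^2\le\gamma^6\,\frac{m'sq}n\Big(1+\frac{m'q}n\Big).$$

Combining these bounds with (6) and dividing by $m'\gamma^2$, we obtain

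$$\frac q6\le6\gamma q+2\epsilon\gamma\sqrt{\frac{m'sq}n\Big(1+\frac{m'q}n\Big)} .$$

Since $\gamma\le1/72$ and $m'\le\min\{m,2m/r\}$, this forces

$$\gamma^2\ge\frac{rqn}{1152\,\epsilon^2ms\,(1+mq/n)} .$$

When the privacy term is the largest of the three and $c_0$ is small, this contradicts the hypothesis of the claim. ∎
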